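# Exact Error Radius and Near-Optimal Rate for Federated Training of Binary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with binary models evaluates gradients only at weights in $\{-1,1\}^N$. For a strongly convex loss with condition number $\kappa$, Yang, Zhang and Yang bound the number of wrong weights after gradient descent by a radius of at least $(1-1/\kappa)N$. We determine the exact worst-case radius of the same algorithm. It equals $\big(\frac{\kappa-1}{\kappa+1}\big)^2N$ when the gradient vanishes at the binary optimum. The bound holds on average over time, and it cannot hold for the last iterate. We then find the asymptotically smallest radius that any binary training method can guarantee, as a function of $\kappa$ and of the gradient norm at the optimum. A randomized binarization approaches this radius geometrically in the last iterate. For exact recovery, neither momentum nor parallel clients can reduce its number of rounds by more than a factor $4+o(1)$. Its federated version needs only a constant number of bits per weight and client over the entire training.

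## I. Introduction

In federated learning, many clients fit a common model and exchange updates through a server [2]. Binary models [3], [4] are attractive here because they are cheap to store, evaluate and transmit. They are usually trained by accumulating gradients in real-valued auxiliary parameters, with each gradient computed at the signs of these parameters. The basic question is how many of the signs end up wrong.

Yang, Zhang and Yang [1] study this question for a $\xi$-strongly convex and $\beta$-smooth loss. Let $K_t$ be the number of weights that differ from the best binary model at time $t$, and let $\kappa=\beta/\xi$. Their Theorem 1 states that $K_t$ converges geometrically to at most a radius $K_0$. This radius is never below $(1-1/\kappa)N$, so for $\kappa\ge2$ it is no better than a random guess. Their Theorem 2 extends the statement to FL, assuming that the clients' parameter estimates are unbiased.

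Most other analyses give a floor that is set by the grid spacing. Li et al. [5] bound the loss of the averaged auxiliary parameters. Eamaz [6] gives a sharp floor, quadratic in the spacing, for the average loss of the deployed weights of one trained layer. Xu et al. [7] prove tight gradient floors for a randomized method without auxiliary parameters. Bai et al. [8] characterize the fixed points of the usual iteration. Recovery of the optimal weights has been proved for planted networks with Gaussian inputs [9], [10], and binary voting in FL is studied in [11].

For general strongly convex losses, the best last-iterate bound we know comes from projected gradient descent. Projection onto a nonconvex set at most doubles the distance to a point of that set (see, e.g., [12]), which gives a contraction when $\kappa<3$. We know of no matching lower bounds on the number of wrong weights for this class.

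Put $\delta=(\kappa-1)/(\kappa+1)$, and let $\epsilon$ bound the gradient norm at the binary optimum. Our contributions are as follows.

- **The exact radius of gradient descent.** For the algorithm and the assumptions of [1], we replace $K_0$ by an explicit radius and show that it is attained. For $\epsilon=0$ and learning rates up to $1/(\beta+\xi)$, it equals $\delta^2N$. We also show that the last-iterate form of [1, Theorem 1] fails.
- **The minimax radius.** When $2\delta^2<1$, a randomized binarization converges in the last iterate, with contraction factor $2\delta^2$, to the dimension-free radius
$$\frac{2\epsilon^2}{\big(\beta+\xi-\sqrt2(\beta-\xi)\big)^2}.$$
Capped at $N/2$, this radius is asymptotically optimal among all binary methods, including its constant.
- **The rate.** No binary method has a contraction factor below $(2\delta^2)^4$, even with very many parallel gradient evaluations. Thus the square-root acceleration of real-valued training has no binary counterpart.
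- **The communication cost.** With heterogeneous clients and no unbiasedness assumption, $O(N)$ bits per client suffice for the whole run. Sending one bit per weight in every round would cost $\Omega(N\log N)$ bits for exact recovery.

Section II fixes the setting and Section III describes the new algorithm. Section IV states the results, Section V evaluates the bounds, and Section VI lists what remains open. The longer proofs are in the Appendix.

## II. Preliminary

### A. Federated Learning

There are $M$ clients. Client $i$ holds a loss $F_i:\mathbb R^N\to\mathbb R$ and a fraction $\pi_i$ of the data. The global loss is $F=\sum_i\pi_iF_i$. All gradients are exact, and all messages arrive without error.

### B. Binary Models

We call $W\in\{-1,1\}^N$ binary. Let $W^*$ minimize $F$ over binary vectors. Let $K(W)=\|W-W^*\|^2/4$ be the number of wrong weights of $W$, and write $K_t=K(W_t)$. Here $\|\cdot\|$ is the Euclidean norm. The product $\odot$, the positive part $(\cdot)_+$, the absolute value and inequalities between vectors are entrywise.

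Gradient descent for binary models [1], [3] starts from $\overline W_0\in[-1,1]^N$ and iterates
$$W_t=\operatorname{Sign}(\overline W_t),\qquad \overline W_{t+1}=\operatorname{clip}\big(\overline W_t-\eta\nabla F(W_t)\big),\tag{1}$$
where clip is the projection onto $[-1,1]^N$. As in the analysis of [1], the layer amplitudes are held fixed.

More generally, a *binary method with $T$ rounds and $M$ queries* selects $M$ binary vectors in each round and observes $F$ and $\nabla F$ at them. It then outputs a binary vector. It may use randomness and unlimited memory and computation. This model covers any FL protocol in which $M$ clients hold the same loss and each evaluates it at one binary vector per round.

With $\xi,\beta,\epsilon$ as in Assumption 1 below, we write
$$\kappa=\frac\beta\xi,\quad m=\frac{\beta+\xi}2,\quad \delta=\frac{\beta-\xi}{\beta+\xi},\quad \nu=\frac{\epsilon}{\beta+\xi},\quad q=2\delta^2 .$$
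Note that $q<1$ exactly when $\kappa<3+2\sqrt2$.

## III. Federated Learning with Squared Binarization

### A. Squared Binarization

For $x\in[-1,1]$, define a random sign by
$$\Pr[\operatorname{Sq}(x)=\pm1]=\frac{(1\pm x)^2}{2(1+x^2)}.$$
On vectors, Sq acts independently on each entry. Lotteries proportional to squares are known from social choice [13], [14]. We use one because, for both $\sigma=1$ and $\sigma=-1$,
$$\Pr[\operatorname{Sq}(x)\ne\sigma]\le\tfrac12(1-\sigma x)^2.\tag{2}$$
The Sign function satisfies (2) only with the constant $1$ in place of $1/2$.

The centralized algorithm draws a uniformly random binary $W_0$ and iterates
$$\overline W_{t+1}=\operatorname{clip}\big(W_t-\nabla F(W_t)/m\big),\qquad W_{t+1}=\operatorname{Sq}(\overline W_{t+1}).\tag{3}$$

### B. The Federated Implementation

Clients upload quantized changes of their gradients, an idea from [15], [16]. We add two ingredients. A scaling factor $\alpha>1$ absorbs the quantization error, so the precision never has to be refined. A slowly growing tolerance ensures that an entry is resent only after a noticeable change in the latest round.

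**Algorithm 1.** Fix $\alpha>1$ and put $\Delta=m(1-1/\alpha)/2$. The server broadcasts a uniformly random binary $W_0$. Client $i$ and the server both store $H^i_{-1}=0\in\mathbb Z^N$. For $t=0,\dots,T-1$:

1. *Local computation.* Client $i$ computes $g^i_t=\nabla F_i(W_t)/\Delta$. In each entry where $|g^i_t-H^i_{t-1}|>2-\frac1{t+1}$, it sets $H^i_t$ to an integer nearest to $g^i_t$. In the other entries, $H^i_t=H^i_{t-1}$.
2. *Uploading.* Client $i$ sends $H^i_t-H^i_{t-1}$.
3. *Aggregating.* The server computes
$$\overline W_{t+1}=\operatorname{clip}\Big(\alpha\Big(W_t-\frac\Delta m\sum_i\pi_iH^i_t\Big)\Big),\qquad W_{t+1}=\operatorname{Sq}(\overline W_{t+1}).$$
4. *Downloading.* The server broadcasts $W_{t+1}-W_t$.

An integer vector is transmitted as its $\ell_1$ norm, in a prefix code of logarithmic length, followed by its index among the integer vectors of that norm.

## IV. Theoretical Analysis

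### A. The Exact Radius of Gradient Descent

**Assumption 1.** The loss $F$ is $\xi$-strongly convex and $\beta$-smooth on $\mathbb R^N$, with $0<\xi<\beta$, and $\|\nabla F(W^*)\|\le\epsilon$.

This is the setting of [1]. The additional Lipschitz condition there holds automatically on $[-1,1]^N$. In every example that we construct, $W^*$ is the unique binary minimizer.

All our upper bounds rest on the following lemma.

**Lemma 1.** Let Assumption 1 hold, let $W$ be binary, and let $z\in\{0,1\}^N$ indicate its wrong weights. There is a vector $e\ge0$ with
$$W^*\odot\nabla F(W)\le2m(e-z),\qquad \|e\|\le\delta\sqrt{K(W)}+\nu .$$

*Proof.* It is standard that the gradient step $W\mapsto W-\nabla F(W)/m$ is $\delta$-Lipschitz [17]. Hence $\nabla F(W)=m(W-W^*)+u$ with $\|u\|\le2m\delta\sqrt{K(W)}+\epsilon$. Since $W^*\odot(W-W^*)=-2z$, we may take $e=(W^*\odot u)_+/(2m)$. ∎

For the lower bounds, we prescribe a loss at binary points and extend it by a theorem of Wells [18] and Le Gruyer [19].

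**Lemma 2 ([18], [19]).** Let numbers $G(W)$ and vectors $y(W)$ be given on a finite subset of $\mathbb R^N$. Suppose that all pairs $W,W'$ in the subset satisfy
$$\Big|G(W)-G(W')-\tfrac12\langle y(W)+y(W'),W-W'\rangle\Big|\le\frac\delta4\|W-W'\|^2-\frac1{4\delta}\|y(W)-y(W')\|^2.\tag{4}$$
Then $G$ extends to a function on $\mathbb R^N$ whose gradient is $\delta$-Lipschitz and equals $y$ on the subset.

For $s\in(-1,1)$ and $\tau\ge0$, define
$$Y(a)=\frac{(a-s)_+}{1-s},\qquad \Gamma(a)=\frac{1-s}2Y(a)^2-\frac14(s-2\tau-a)_+ .$$
Both functions vanish on $[s-2\tau,s]$. The function $\Gamma$ is nondecreasing, and it is strictly increasing on $[s,1]$.

Below $s-2\tau$, the function $Y$ is not the derivative of $\Gamma$. The next lemma shows that this mismatch is allowed at binary points, because there $\|W-W'\|^2=2\|W-W'\|_1$.

**Lemma 3.** Let $v_0\in\mathbb R^N$, let $v_1,\dots,v_J\in\mathbb R^N$ be nonzero, and put $a_j(W)=\langle v_j,W\rangle/\|v_j\|_1$. Suppose that
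$$\sum_{j=1}^J|v_j|\le B\mathbf 1,\qquad \Big\|\sum_{j=1}^JD_j|v_j|\Big\|^2\le C\sum_{j=1}^JD_j\|v_j\|_1\quad\text{for all }D\in[0,1]^J,$$
where $B\le2\delta$ and $BC\le q(1-s-4\tau)$. Then some $\xi$-strongly convex and $\beta$-smooth $F$ satisfies, at every binary $W$,
$$\begin{aligned}F(W)&=m\Big[\frac N2-\langle v_0,W\rangle-\sum_{j=1}^J\|v_j\|_1\Gamma(a_j(W))\Big],\\ \nabla F(W)&=m\Big[W-v_0-\sum_{j=1}^JY(a_j(W))v_j\Big].\end{aligned}\tag{5}$$

*Proof.* See Appendix A. ∎

Put $h=\eta(\beta+\xi)$, $\overline h=\max\{h,1\}$ and $\underline h=\min\{h,1\}$. Let $K_{\rm GD}$ be the positive solution of
$$K=\overline h\sqrt N\,\big(\delta\sqrt K+\nu\big).\tag{6}$$
For $h\le1$ this gives $K_{\rm GD}=\frac N4\big(\delta+\sqrt{\delta^2+4\nu/\sqrt N}\big)^2$.

**Theorem 1.** Consider iteration (1) under Assumption 1.

1. For every $\eta>0$, every start, and all $t_0\ge0$ and $T\ge1$,
$$\frac1T\sum_{t=t_0}^{t_0+T-1}K_t\le K_{\rm GD}+\frac{4N}{\underline h\,T}.$$
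Moreover, each step with $K_t\ge K_{\rm GD}+k$, where $k>0$, multiplies $\|\overline W_t-W^*\|_1$ by at most $1-\underline hk/(4N)$.
2. Let $h\le1$, and let $K$ be an integer with $1\le K\le K_{\rm GD}$. If $\epsilon=0$ or $K\le N/2$, then some loss and start give $K_t=K$ for all $t$.
3. Let $h\le1$ and $\lceil\sqrt N/\delta\rceil\le N$. Then some loss with $\nabla F(W^*)=0$ and some start give $K_t>N-\sqrt N/\delta$ for infinitely many $t$.

*Proof.* See Appendix B. ∎

The learning-rate condition of [1, Lemma 3] forces $K_0\ge N\max\{1-1/\kappa,\ \eta^2\beta^2\}$. In the regime $\epsilon\to0$ discussed there, our radius is $N\max\{\delta^2,\ \eta^2(\beta-\xi)^2\}$. This is smaller for every $\kappa$ and $\eta$. Near $\kappa=1$ it is quadratic in $\kappa-1$, while $K_0$ is at least linear.

By part 2, the radius cannot be lowered in the stated range, even for the best iterate. For example, let $\epsilon=0$ and $h\le1$. Then (1) stops at $W^*$ for every loss and every start if and only if $\delta^2N<1$.

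Theorem 1 of [1] is stated for all $t\ge T_0$, but its proof controls only the first time the radius is reached. Part 3 shows that the stronger reading is false: however small $\eta$ is, almost all weights can be wrong infinitely often. A last-iterate guarantee therefore needs a different algorithm.

### B. The Optimal Radius and Rate

**Theorem 2.** Let Assumption 1 hold with $q<1$, and put $K_{\rm Sq}=2\nu^2/(1-\sqrt q)^2$. Then iteration (3) satisfies, for every $t$,
$$\sqrt{\mathbb EK_t}\le\sqrt{K_{\rm Sq}}+\sqrt{Nq^t/2}.$$
If $\epsilon=0$, then with probability at least $1-Nq^t/2$ all iterates from time $t$ on equal $W^*$.

*Proof.* Let $z,e$ be given by Lemma 1 at $W_t$. Then
$$0\le\mathbf 1-W^*\odot\overline W_{t+1}\le\big(2z+W^*\odot\nabla F(W_t)/m\big)_+\le2e.\tag{7}$$
By (2), $\mathbb E[K_{t+1}\mid W_t]\le2\|e\|^2\le(\sqrt{qK_t}+\sqrt2\nu)^2$. Minkowski's inequality gives
$$\sqrt{\mathbb EK_{t+1}}\le\sqrt q\sqrt{\mathbb EK_t}+\sqrt2\nu .$$
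Iterating from $\mathbb EK_0=N/2$ proves the first claim. If $\epsilon=0$, then $W^*$ is a fixed point of (3), and Markov's inequality proves the second. ∎

With Sign in place of Sq, the same argument gives the classical factor $2q$ and the larger radius $4\nu^2/(1-2\delta)^2$, and it requires $\kappa<3$.

We now compare (3) with all binary methods. Let $R(T,M)$ be the smallest expected number of wrong weights that a method with $T\ge1$ rounds and $M\ge1$ queries can guarantee under Assumption 1. Put
$$K^\star=\min\{K_{\rm Sq},N/2\}\ \text{ if }q<1,\qquad K^\star=N/2\ \text{ if }q>1 .$$
Theorem 2 and random guessing show that $\limsup_{T\to\infty}R(T,1)\le K^\star$.

**Theorem 3.**

1. Let $q\ne1$ and $\gamma\in(0,1)$. There is $c>0$, depending only on $\kappa$ and $\gamma$, such that
$$R(T,M)\ge(1-\gamma)K^\star\qquad\text{whenever } MT\le c\,e^{cK^\star}.$$
2. Let $q<1$ and $\underline q=\max\{q^4,q/8\}$. There are $c_1,c_2>0$, depending only on $\kappa$, such that
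$$R(T,M)\ge c_1N\underline q^{\,T}\qquad\text{whenever } N\underline q^{\,T}\ge c_2\log(2MT).$$
This holds already for $\epsilon=0$.

*Proof.* See Appendix C. ∎

Part 1 says that improving the radius $K^\star$ by any constant factor takes a number of gradients exponential in $K^\star$.

To interpret part 2, fix $q<1$ and $\epsilon=0$, and let $N\to\infty$ with $M\le\exp(N^{o(1)})$. Let $T_N$ be the least number of rounds that brings the expected error down to $1/2$. Theorems 2 and 3 give
$$\Big(\frac14-o(1)\Big)\frac{\log N}{\log(1/q)}\le T_N\le\Big\lceil\frac{\log N}{\log(1/q)}\Big\rceil .$$
With real-valued queries, momentum improves a contraction factor $1-x$ to $1-\Theta(\sqrt x)$ [17]. With binary queries, $q=1-x$ cannot be improved beyond $1-4x$. Likewise, a speedup by the factor $M$, which [1, Theorem 2] states for reaching $K_0$, is impossible for reaching $W^*$.

### C. Convergence in the FL Setting

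**Assumption 2.** Each $\nabla F_i$ is $\beta_0$-Lipschitz, and $\|\nabla F_i(W)\|\le\beta_0\sqrt N$ for all binary $W$.

The local losses need not be convex or have a common minimizer.

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $\alpha>1$ satisfy $q_\alpha=\alpha^2q<1$, and put $K_\alpha=2\alpha^2\nu^2/(1-\sqrt{q_\alpha})^2$. Then Algorithm 1 satisfies, for every $t$,
$$\sqrt{\mathbb EK_t}\le\sqrt{K_\alpha}+\sqrt{Nq_\alpha^t/2}.$$
Fix $\gamma\in(0,1)$, and stop at the first $T$ with $Nq_\alpha^T\le\gamma\max\{K_\alpha,1\}$. Then each client sends and receives at most $c_3N$ bits in total, in expectation. The constant $c_3$ depends only on $\kappa$, $\alpha$, $\gamma$ and $\beta_0/\beta$.

*Proof.* See Appendix D. ∎

As $\alpha\downarrow1$, the radius $K_\alpha$ tends to $K_{\rm Sq}$. For $\epsilon=0$, the output is $W^*$ with probability at least $1-\gamma$. The server must then distinguish $2^N$ candidates, so the cost $O(N)$ is optimal for a fixed number of clients.

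## V. Numerical Comparison

Table I evaluates the bounds for $\epsilon=0$ and small $\eta$. The entries are values of the formulas above, not simulations.

**Table I.** Radii of iteration (1) and contraction factors.

| $\kappa$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $K_0/N$ from [1] | 0.091 | 0.333 | 0.500 | 0.667 | 0.800 |
| $K_{\rm GD}/N$ (Theorem 1) | 0.0023 | 0.040 | 0.111 | 0.250 | 0.444 |
| Factor of projected descent | 0.0091 | 0.160 | 0.444 | none | none |
| Factor $q$ (Theorem 2) | 0.0045 | 0.080 | 0.222 | 0.500 | 0.889 |
| Lower bound $\underline q$ (Theorem 3) | 0.0006 | 0.010 | 0.028 | 0.063 | 0.624 |

In every column, iteration (3) has radius zero.

## VI. Conclusions and Future Directions

We determined the worst-case radius of gradient descent for binary models and the minimax radius of all binary methods. The number of rounds for exact recovery is determined only up to a factor of four, and the exact optimal contraction factor remains open. So does the optimal dependence of the communication cost on $M$. Our results assume a strongly convex global loss and exact gradients. They do not cover deep networks or the maximum-likelihood update of [1].

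## Appendix

### A. Proof of Lemma 3

At binary $W$, put
$$G(W)=\langle v_0,W\rangle+\sum_j\|v_j\|_1\Gamma(a_j(W)),\qquad y(W)=v_0+\sum_jY(a_j(W))v_j .$$
It suffices to verify (4). Indeed, after extending $G$ by Lemma 2, the function $F=m(\frac12\|\cdot\|^2-G)$ satisfies (5). It is strongly convex with constant $m(1-\delta)=\xi$ and smooth with constant $m(1+\delta)=\beta$.

First consider scalars $-1\le a'\le a\le1$, and put $D=Y(a)-Y(a')\in[0,1]$. Let $\ell$ and $\ell'$ be the lengths of the parts of $[a',a]$ below $s$ and below $s-2\tau$, respectively. Then $a-a'=\ell+(1-s)D$ and $0\le\ell-\ell'\le2\tau$. Therefore
$$E:=\Gamma(a)-\Gamma(a')-\tfrac12\big(Y(a)+Y(a')\big)(a-a')=\tfrac14\ell'-\tfrac12\big(Y(a)+Y(a')\big)\ell .$$
If $\ell=0$, then $E=0$. Otherwise $Y(a')=0$ and $Y(a)=D$, so $E=(\frac14-\frac D2)\ell'-\frac D2(\ell-\ell')$. In both cases
$$|E|\le\ell/4+\tau D.\tag{8}$$

Now fix binary $W,W'$. Let $\ell_j$ and $D_j$ be these quantities for the pair $a_j(W),a_j(W')$ taken in increasing order. Put $L=\sum_j\|v_j\|_1\ell_j$ and $S=\sum_j\|v_j\|_1D_j$. By (8), the left side of (4) is at most $(L+4\tau S)/4$.

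The two hypotheses on the $v_j$ give $\|y(W)-y(W')\|^2\le CS$ and
$$L+(1-s)S=\sum_j|\langle v_j,W-W'\rangle|\le B\|W-W'\|_1=\frac B2\|W-W'\|^2 .$$
Hence the right side of (4) is at least
$$\frac\delta{2B}\big(L+(1-s)S\big)-\frac{CS}{4\delta}\ge\frac\delta{2B}(L+4\tau S)\ge\frac{L+4\tau S}4 .$$
The first inequality uses $BC\le2\delta^2(1-s-4\tau)$, and the second uses $B\le2\delta$. ∎

### B. Proof of Theorem 1

*Part 1.* We count the time that each weight spends on the wrong side, in the spirit of the occupation-time argument of [10].

Put $d_t=\mathbf 1-W^*\odot\overline W_t\in[0,2]^N$, so that $\|d_t\|_1=\|\overline W_t-W^*\|_1\le2N$. Let $z_t,e_t$ be given by Lemma 1 at $W_t$. A wrong weight has an entry of $d_t$ at least $1$, so $d_t\ge z_t$. Therefore
$$d_{t+1}\le(d_t-hz_t+he_t)_+\le d_t-\underline hz_t+he_t .$$
Let $\psi(K)$ be the right side of (6). Sum the entries, and use $h=\underline h\,\overline h$ and $\|e_t\|_1\le\sqrt N\|e_t\|$. This gives
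$$\|d_{t+1}\|_1\le\|d_t\|_1-\underline h\big(K_t-\psi(K_t)\big).\tag{9}$$
By (6), $\sqrt{K_{\rm GD}}\ge\overline h\delta\sqrt N$. Hence $\psi'\le1/2$ on $[K_{\rm GD},\infty)$, and
$$K-\psi(K)\ge(K-K_{\rm GD})/2\qquad\text{for }K\ge K_{\rm GD}.\tag{10}$$
The contraction claim follows from (9), (10) and $\|d_t\|_1\le2N$.

Let $\bar K$ be the average of $K_t$ over the window. Summing (9) and using the concavity of $\psi$ gives $\bar K-\psi(\bar K)\le2N/(\underline hT)$. If $\bar K\ge K_{\rm GD}$, then (10) gives the stated bound. Otherwise there is nothing to prove.

*A family of cycles.* Let $p,p'\in(0,1)$ and $0<b\le2\delta\sqrt{p'}$. Apply Lemma 3 with
$$J=1,\quad v_0=(1-2p)\mathbf 1,\quad v_1=b\mathbf 1,\quad s=1-2p',\quad\tau=0,\quad B=C=b .$$
Its hypotheses hold because $b\le2\delta$ and $b^2\le4\delta^2p'=q(1-s)$.

Let $z$ indicate the entries of $W$ equal to $-1$. By (5),
$$\nabla F(\mathbf 1)=m(2p-b)\mathbf 1,\qquad\nabla F(W)=2m(p\mathbf 1-z)\ \text{ if }\|z\|_1\ge p'N .$$
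Write $\overline W_t=h(\phi_t-p\mathbf 1)$ with phases $\phi_t\in(0,1]^N$. A weight equals $-1$ exactly when its phase is at most $p$. As long as $\|z_t\|_1\ge p'N$, iteration (1) reads
$$\phi_{t+1}=\phi_t-p\mathbf 1+z_t .$$
Thus every phase is rotated by $-p$ modulo $1$. No clipping occurs, since $h\le1$. Each entry follows the single-weight oscillation described in [20].

*Part 2.* Take $p=p'=K/N<1$ and $b=2\min\{p,\delta\sqrt p\}$. The inequality $K\le K_{\rm GD}$ means that $\sqrt N(p-\delta\sqrt p)\le\nu$. Hence $\|\nabla F(\mathbf 1)\|\le\epsilon$.

If $\epsilon=0$, then $\mathbf 1$ is the global minimizer. If $p\le1/2$, then (5) gives, at binary $W$,
$$F(W)=mN\big[\tfrac12-(1-2p)a_1(W)-b\,\Gamma(a_1(W))\big],$$
which is minimized only at $a_1(W)=1$. In both cases $W^*=\mathbf 1$.

Give weight $k$ the phase $(k-\frac12)/N$. The rotation permutes these phases, and exactly $K$ of them are at most $p$. So $K_t=K$ for all $t$.

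*Part 3.* Put $n=\lceil\sqrt N/\delta\rceil\ge2$. Take $p=1/n$, $p'=1/N$ and $b=2p\le2\delta\sqrt{p'}$. Then $\nabla F(\mathbf 1)=0$, so $W^*=\mathbf 1$.

Give each weight $k\le n$ the phase $(k-\frac12)/n$, and give all other weights the phase $1/(2n)$. At every time exactly one of the first $n$ weights is wrong, so the rotation continues forever. Whenever $n$ divides $t$, we have $K_t=N-n+1>N-\sqrt N/\delta$. ∎

### C. Proof of Theorem 3

We draw $W^*$ uniformly at random and bound the average error from below. We may therefore fix the internal randomness of the method. Throughout, $s=\tau\in(0,1/5)$, so $Y$ and $\Gamma$ vanish on $[-\tau,\tau]$.

Let $W_I^*$ denote $W^*$ with the entries outside $I$ set to zero. If a binary $W$ is independent of $W^*_I$, Hoeffding's inequality gives
$$\Pr\big[|\langle W_I^*,W\rangle|>\tau|I|\big]\le2e^{-\tau^2|I|/2}.\tag{11}$$

*Part 1.* If $q<1$, put
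$$\theta=\sqrt{q(1-5\tau)},\qquad n=\min\big\{N,\lfloor4\nu^2/(1-\theta)^2\rfloor\big\},$$
with $\tau$ so small that $(1-\sqrt q)^2\ge(1-\gamma/2)(1-\theta)^2$. If $q>1$, put $\theta=1$, $\tau=(1-1/q)/5$ and $n=N$. In both cases $n\ge(2-\gamma)K^\star-1$. For small $c$, the condition $1\le MT\le ce^{cK^\star}$ forces $K^\star$ to be as large as we wish.

Let $I$ consist of the first $n$ entries. Apply Lemma 3 with $J=1$, $v_0=W^*_{I^c}$, $v_1=\theta W_I^*$ and $B=C=\theta$. This is allowed because $\theta^2=q(1-5\tau)\le4\delta^2$. By (5), $W^*$ is the unique binary minimizer, and $\|\nabla F(W^*)\|=m(1-\theta)\sqrt n\le\epsilon$.

Run the method on the answers obtained by deleting the term $j=1$ from (5). Its queries and output are then independent of $W_I^*$, so it makes $n/2$ errors in $I$ on average. By (11), all its queries satisfy $|a_1|\le\tau$, except with probability at most $2MTe^{-\tau^2n/2}$. Outside this exceptional event the deleted term is always zero, and the run coincides with the true run. Hence
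$$R(T,M)\ge n\big(\tfrac12-2MTe^{-\tau^2n/2}\big).$$
This is at least $(1-\gamma)K^\star$ when $c$ is small enough.

*Part 2.* We use a chain in which each round reveals one more block of $W^*$. Chains, and flat regions that hide later blocks, are standard devices in lower bounds [17], [21]. The usual smooth chain gives only the accelerated rate. Lemma 3 provides a much slower chain when $q$ is close to $1$.

*The blocks.* Put $r=\sqrt{\underline q}<1$, $p=r/(1+r)<1/2$ and $J=T+1$. Choose disjoint blocks $I_1,\dots,I_J$ of sizes $n_1=\lfloor(1-r^2)N\rfloor$ and $n_{j+1}=\lfloor r^2n_j\rfloor$ for $j<J$. Then add all unused entries to $I_1$, and increase $n_1$ accordingly. With $n_{J+1}=0$, we have
$$(1-p)^2n_{j+1}\le p^2n_j,\qquad n_J\ge(1-r^2)Nr^{2T}-\frac1{1-r^2}.\tag{12}$$
For large $c_2$, this gives $n_J\ge(1-r^2)N\underline q^{\,T}/2$.

Put $u_j=W^*_{I_j}$ and $u_{J+1}=0$, and define
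$$v_0=(1-p)u_1,\qquad v_j=pu_j+(1-p)u_{j+1}\quad(1\le j\le J).$$
Then $\sum_{j=0}^Jv_j=W^*$. For $j\ge1$ we have $a_j(W^*)=1$ and $\|v_j\|_1=pn_j+(1-p)n_{j+1}$.

*The loss for $\delta\ge1/2$.* Here $r=q^2$. We apply Lemma 3 with $B=1\le2\delta$. Let $D\in[0,1]^J$ and $D_0=0$. Then
$$\begin{aligned}\Big\|\sum_{j=1}^JD_j|v_j|\Big\|^2&=\sum_{j=1}^Jn_j\big(pD_j+(1-p)D_{j-1}\big)^2\\&\le\sum_{j=1}^Jn_j\big(p^2D_j+(1-p^2)D_{j-1}\big)\\&=\sum_{j=1}^JD_j\big(p^2n_j+(1-p)^2n_{j+1}+2p(1-p)n_{j+1}\big)\\&\le2p\sum_{j=1}^JD_j\|v_j\|_1,\end{aligned}$$
where the last step uses (12). So we may take $C=2p=2q^2/(1+q^2)<q$. For small $\tau$ we have $BC\le q(1-5\tau)$, and Lemma 3 gives a loss satisfying (5).

*The loss for $\delta<1/2$.* Here $r=\delta/2$, and a smooth chain suffices. On all of $\mathbb R^N$, define
$$F(W)=\beta\Big[\frac12\|W\|^2-\langle v_0,W\rangle-\frac{1-\tau}2\sum_{j=1}^J\|v_j\|_1Y(a_j(W))^2\Big].\tag{13}$$
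Its gradient is given by (5), with $\beta$ in place of $m$. By (12),
$$2p(1-p)\|v_j\|_1-\|v_j\|^2=(1-2p)\big(p^2n_j-(1-p)^2n_{j+1}\big)\ge0 .$$
Each entry lies in the supports of at most two of $v_1,\dots,v_J$. So the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^J\frac{\langle v_j,x\rangle^2}{\|v_j\|_1}\le4p(1-p)\|x\|^2\qquad\text{for all }x .$$
The function $Y$ is nondecreasing and $1/(1-\tau)$-Lipschitz. Hence the last term subtracted in (13) is convex and $4p(1-p)/(1-\tau)$-smooth. Finally,
$$4p(1-p)=\frac{2\delta}{(1+\delta/2)^2}<\frac{2\delta}{1+\delta}=1-\frac1\kappa .$$
So $F$ is $\xi$-strongly convex and $\beta$-smooth for small $\tau$.

In both cases $\tau$ depends only on $\kappa$, and $\nabla F(W^*)=0$.

*Hiding the last block.* Consider a modified run in which the answers in round $t\in\{1,\dots,T\}$ omit all terms with $j\ge t$. These answers depend on $W^*$ only through $u_1,\dots,u_t$. Hence the queries of round $t$ are independent of $u_t,\dots,u_J$, and the output is independent of $u_J$.

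Let $\mathcal A$ be the event that, for every $t$, each query $W$ of round $t$ satisfies $|\langle u_j,W\rangle|\le\tau n_j$ for all $j\ge t$. By (11),
$$\Pr[\mathcal A^c]\le2MT(T+1)e^{-\tau^2n_J/2},$$
which is at most $1/4$ for large $c_2$.

On $\mathcal A$, each query of round $t$ has $|a_j(W)|\le\tau$ for all $j\ge t$, so the omitted terms vanish. By induction on $t$, the modified run equals the true run on $\mathcal A$. Therefore
$$R(T,M)\ge n_J\Big(\frac12-\frac14\Big)\ge\frac{1-r^2}8\,N\underline q^{\,T}.\qquad∎$$

### D. Proof of Theorem 4

*Accuracy.* Step 1 of Algorithm 1 guarantees
$$\|g^i_t-H^i_t\|_\infty\le2-\frac1{t+1}.\tag{14}$$
So $\frac\Delta m\sum_i\pi_iH_t^i$ differs from $\nabla F(W_t)/m$ by at most $2\Delta/m=1-1/\alpha$ in each entry. Put $x=W^*\odot(W_t-\nabla F(W_t)/m)$, and let $e$ be as in (7). Then
$$0\le\mathbf 1-W^*\odot\overline W_{t+1}\le\big(\mathbf 1-\alpha x+(\alpha-1)\mathbf 1\big)_+=\alpha(\mathbf 1-x)_+\le2\alpha e .$$
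The proof of Theorem 2 now applies, conditionally on the whole past, with $\alpha\delta$ and $\alpha\nu$ in place of $\delta$ and $\nu$.

*Length of a message.* The number of vectors in $\mathbb Z^N$ with $\ell_1$ norm at most $S$ is
$$\sum_k2^k\binom Nk\binom Sk\le\sum_k\frac{(2NS)^k}{k!^2}\le e^{2\sqrt{2NS}} .$$
Hence a vector of norm $S$ costs $O(1+\sqrt{NS})$ bits.

*Total cost.* From here on, implied constants depend only on $\kappa,\alpha,\gamma$ and $\beta_0/\beta$. Broadcasting $W_0$ takes $N$ bits, so assume $T\ge1$. The choice of $T$ gives $K_\alpha<Nq_\alpha^{T-1}/\gamma$. By the accuracy bound, $\mathbb EK_t=O(Nq_\alpha^t)$ for $t\le T$. Thus
$$\mathbb E\|W_t-W_{t-1}\|=O\big(\sqrt N\,q_\alpha^{t/2}\big)\qquad(1\le t\le T).\tag{15}$$

Fix a client and drop its index. In round $0$, only entries with $|g_0|>1$ are sent. So $\|H_0\|_1\le2\|g_0\|_1=O(N)$ by Assumption 2.

Suppose that entry $k$ is reset in a round $t\ge1$, and put $\omega=|g_{t,k}-g_{t-1,k}|$. The reset rule and (14) at time $t-1$ give $\omega>\frac1t-\frac1{t+1}$. They also give
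$$|H_{t,k}-H_{t-1,k}|\le\omega+\tfrac52\le3t(t+1)\,\omega .$$
Summing over the entries and using Assumption 2, we obtain
$$\|H_t-H_{t-1}\|_1\le3t(t+1)\sqrt N\,\frac{\beta_0}\Delta\,\|W_t-W_{t-1}\| .$$
By (15), both the upload and the download of round $t$ have expected $\ell_1$ norm $O(N(t+1)^2q_\alpha^{t/2})$. By Jensen's inequality, the round costs $O(1+N(t+1)q_\alpha^{t/4})$ bits in expectation. The sum over all rounds is $O(T+N)$, and $T=O(\log 2N)$. ∎
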